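# Exact Lower Bounds for Sequential Ranking Using Expert Advice

Claude

*Autonomous unpublished manuscript*

Chung bounded the net loss of decision making with $N$ experts over $T$ rounds by an overvalue function built from a dominating distribution $A$. We show that when $A$ is uniform, normal, or a finite independent sum of these, the bound cannot be lowered for any $N$, any $T$, or any position: finite games dominated by $A$ come arbitrarily close to it. For the problem of ranking $m$ letters, the value of the game is at least $1-1/m$ times Chung's bound, for all $N$ and $T$. With a continuum of letters the two are equal, which solves that game for every number of experts and every horizon. In contrast, the bound can be lowered for some $N$ and $T$ if $A$ is asymmetric with finite variance, or is a symmetric two-point distribution. The main tool is a new sufficient condition for random variables with given densities to have a constant sum.

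## 1 The Setup

We use the model of Chung [8]. A game consists of a decision space $\mathcal D$, an outcome space $\mathcal Y$, and a payoff $\phi(d,y)$. Except in application 3 below, the spaces are compact subsets of Euclidean space and $\phi$ is continuous. A decision may be a probability distribution on $\mathcal D$, in which case $\phi$ denotes its expected payoff.

In each of $T$ rounds, $N\ge2$ experts announce decisions $e=(e_1,\dots,e_N)$, we choose a decision $d$, and an outcome $y$ is revealed. An opponent controls the experts and the outcomes. Our *net loss* is the total payoff of the best expert minus our own.

Suppose that $n$ rounds remain and that expert $i$ leads us by $x_i$. The net loss under optimal play is given by $V^*_0(x)=\max_i x_i$ and

$$V^*_n(x)=\sup_{e}\,\inf_d\,\sup_y\,\big[V^*_{n-1}(x+\phi(e,y))-\phi(d,y)\big],\tag{1}$$

where $\phi(e,y)$ is the vector of expert payoffs. The value of the game is $V^*_T(0)$.

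Throughout, $B$ is uniform on $[-\frac12,\frac12]$. A *coupling* of a random variable $A$ is a random vector $\mathbf A=(A_1,\dots,A_N)$ whose coordinates all have the distribution of $A$.

## 2 Applications

Our lower bounds come from games in which we rank all the possible letters instead of guessing one.

1. **$m$-ary ranking.** Here $\mathcal Y=\{1,\dots,m\}$, $\mathcal D$ is the set of permutations of $\mathcal Y$, and
$$\phi(d,y)=d(y)-\tfrac{m+1}2 .$$
We are paid the rank that we gave to the letter that occurs, as when items are ordered for a user who will select one of them. The case $m=2$ is binary prediction. For regret against a fixed ranking with this payoff, see [3].

2. **Positional scoring.** The spaces are the same, and $\phi(d,y)=a_{d(y)}$ for fixed scores $a_1\le\dots\le a_m$ with sum zero.

3. **Ranking a continuum.** Here $\mathcal Y=[0,1]$ and $\phi(d,y)=d(y)$. The set $\mathcal D$ consists of the Borel functions $d:[0,1]\to[-\frac12,\frac12]$ such that
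$$\int_K d(y)\,\mathrm dy\le \tfrac12|K|(1-|K|)\quad\text{for every Borel set }K.$$
Thus no set of letters may score more than it would at the top of a ranking. This is the rescaled $m=\infty$ version of application 1. The set $\mathcal D$ is convex, so we do not randomize. It is infinite dimensional, so we will prove both bounds for this game directly.

## 3 Foundations

For binary prediction with a fixed horizon, the two-expert problem goes back to Cover [9]. In the standard experts game, the coefficient of $\sqrt T$ in the value has been found for three experts [1], four [4], and five [6]. For six or more, no fixed rank-based strategy of the opponent is optimal in the limiting problem [7]. For general $N$ there are potential-based upper and lower bounds [14], and independent random experts give a lower bound that is tight as $T$ and then $N$ tend to infinity [10]. Exact results for all $N$ are known in other settings, such as logarithmic payoff or a loss budget in place of a horizon [2]. We ask when Chung's bound is exact with both $N$ and $T$ fixed.

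We first recall that bound. For an integrable $X$ with quantile function $Q$, let $\mathrm U[\alpha;X]=\int_{1-\alpha}^1Q(u)\,\mathrm du$. Write $X\preceq A$ if $\mathrm U[\alpha;X]\le \mathrm U[\alpha;A]$ for all $\alpha\in[0,1]$. Equivalently, $\mathrm E\psi(X)\le \mathrm E\psi(A)$ for every nondecreasing convex $\psi$ [17, Section 4.A]. For an integrable $S$, define

$$v_S(x)=\max_{\alpha}\sum_{i=1}^N \mathrm U[\alpha_i;x_i+S]=\min_{k\in\mathbb R}\Big(k+\sum_{i=1}^N\mathrm E(x_i+S-k)^+\Big),\tag{2}$$

where $\alpha$ ranges over the probability simplex. The minimum is attained at $k$ exactly when

$$\sum_i \mathrm P\{x_i+S>k\}\le1\le\sum_i \mathrm P\{x_i+S\ge k\}.\tag{3}$$

The two expressions in (2) agree because $\mathrm U[\alpha;X]\le\alpha k+\mathrm E(X-k)^+$, with equality when $\mathrm P\{X>k\}\le\alpha\le \mathrm P\{X\ge k\}$. The function $v_S$ is convex and nondecreasing, and adding $c$ to every $x_i$ adds $c$ to it. Hence it is 1-Lipschitz in the maximum norm.

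Chung's overvalue function is $V_{A,n}=v_{S_n}$, where $S_n$ is a sum of $n$ independent copies of $A$. By (2), it is monotone in $A$ with respect to $\preceq$.

**Definition:** A class $\mathcal C$ of distributions on $\mathcal Y$ is *complete* if, for every continuous $g$, it contains a maximizer of $\mathrm Eg(Y)-\max_d\mathrm E\phi(d,Y)$ over all distributions of $Y$. A random variable $A$ *dominates* the game if, for some complete $\mathcal C$,
$$X(e,Y):=\phi(e,Y)-\max_d\mathrm E\phi(d,Y)\preceq A$$
for every $e\in\mathcal D$ and every distribution of $Y$ in $\mathcal C$.

Chung's Theorems 1 and 2 give $V_n^*\le V_{A,n}$ whenever $A$ dominates the game. We will need the argument. Let $S$ be independent of $A$, and let $X$ be any random vector with $X_i\preceq A$ for all $i$. Using in $v_S(x+X)$ the threshold $k$ that is optimal for $v_{A+S}(x)$ gives

$$\mathrm E\,v_S(x+X)\le v_{A+S}(x).\tag{4}$$

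By Jensen's inequality, $X(e,Y)\preceq A$ also holds for randomized $e$. The minimax theorem and completeness therefore turn (1) into

$$V^*_n(x)\le\sup\big\{\mathrm E\,V^*_{n-1}(x+X):\ X_i\preceq A\text{ for all }i\big\},\tag{5}$$

and the bound follows by induction.

**Definition:** A mean zero random variable $A$ is *sharp* if, for every $N\ge2$, $n\ge1$ and $x\in\mathbb R^N$, the supremum of $V_n^*(x)$ over the games dominated by $A$ equals $V_{A,n}(x)$.

For a sharp $A$, no better bound can be deduced from the fact that $A$ dominates the game. Our two main results follow.

**Theorem 1 (Sharpness Theorem)** *Let $A$ be nondegenerate with mean zero.*

*(i) If $A$ is a finite sum of independent uniform and normal random variables, then $A$ is sharp. The supremum is approached by positional scoring games.*

*(ii) If $A$ is asymmetric with finite variance, or is a symmetric two-point variable, then $A$ is not sharp.*

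This decides every distribution proposed in [8]. The uniform and normal ones are sharp. The scaled Bernoulli ones are not, and neither is the minimal dilation for $m$-ary prediction, which is asymmetric for $m\ge3$.

**Theorem 2 (Ranking Theorem)** *Let $N\ge2$, $n\ge1$ and $x\in\mathbb R^N$.*

*(i) For ranking a continuum, $V_n^*(x)=V_{B,n}(x)$.*

*(ii) For $m$-ary ranking with $m\ge2$, let $A_m^*$ be uniform on $\{j-\frac{m+1}2:1\le j\le m\}$. Then $A^*_m$ dominates the game, and*
$$V_{(m-1)B,n}(x)\le V^*_n(x)\le V_{A_m^*,n}(x)\le V_{mB,n}(x).$$
*In particular, $(1-\frac1m)V_{A^*_m,T}(0)\le V_T^*(0)\le V_{A_m^*,T}(0)$ for every $N$ and $T$.*

To see the difficulty, note that $V_{A,n}(x)$ is the largest possible expected maximum of variables distributed as $x_i+S_n$, as in Lai and Robbins [15]. For continuous distributions it is attained by arranging that exactly one variable exceeds $k$. That is easy if whole paths may be coupled at once. Our opponent, however, moves one round at a time, and the past must reveal nothing about any single expert's next step. It must therefore keep the conditional probabilities of finishing above $k$ summing to exactly one after every round.

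## 4 Finding Couplings

Distributions are called *jointly mixable* if there are random variables with those distributions whose sum is constant. Criteria are known for monotone, symmetric unimodal and elliptical densities [18], and for identical densities that are concave or sufficiently bounded below (see [19]). The densities we need are convex, and one may increase while another decreases. The following criterion covers them.

**Theorem 3 (Polygon Theorem)** *For $i=1,\dots,N$, let $h_i$ be a positive Lipschitz function on a compact interval $J_i$ such that $1/h_i$ is a probability density on $J_i$. Let $c$ be the sum of the $N$ means. Suppose that*
$$h_i(w_i)\le\sum_{j\ne i}h_j(w_j)$$
*for every $i$ and every $w\in\prod_jJ_j$ with $\sum_jw_j=c$. Then there are random variables $W_i$ with densities $1/h_i$ such that $\sum_iW_i=c$ almost surely.*

For constant $h_i$, this is the necessary and sufficient condition of [18] for uniform distributions. Minimizing the variance of the sum, and using first and second order conditions for the dual solution, are standard steps in optimal transport [11, 16]. The new step is to count the points at which the dual derivatives cross a typical level.

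**Proof.** Translate so that $c=0$, and write $\Sigma(w)=\sum_iw_i$. Any $w\in\prod_jJ_j$ can be moved to the plane $\Sigma=0$, inside the box, over an $\ell^1$ distance $|\Sigma(w)|$. Hence, with $L>0$ a common Lipschitz constant,

$$h_i(w_i)-\sum_{j\ne i}h_j(w_j)\le L|\Sigma(w)|\quad\text{throughout the box.}\tag{6}$$

*Step 1: Duality.* We use Kantorovich duality for a continuous cost on a product of compact spaces [13]. It gives a vector $W$ with the required marginals that minimizes $\mathrm E\,\Sigma(W)^2$, and real functions $f_i$ such that

$$\sum_if_i(w_i)\le\tfrac12\Sigma(w)^2\tag{7}$$

on the box, with equality almost surely at $W$. Replace each $f_i$ in turn by the largest function that (7) allows. Then $f_i(z)-z^2/2$ is an infimum of affine functions with bounded slopes, so it is concave and Lipschitz.

Let $s_i$ be the right derivative of $f_i$ in the interior of $J_i$. It is bounded and right continuous, and $s_i(z)-z$ is nonincreasing. Call $z$ *regular* if $s_i$ is differentiable at $z$. Almost every point is regular, and $s_i'$ is integrable.

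Let $\Gamma$ be the set of $w$ that have regular coordinates and give equality in (7). Then $W\in\Gamma$ almost surely. At each $w\in\Gamma$, a second order expansion of (7) gives

$$s_i(w_i)=\Sigma(w)\ \text{ for all }i,\qquad \sum_is_i'(w_i)\xi_i^2\le\Big(\sum_i\xi_i\Big)^2\ \text{ for all }\xi\in\mathbb R^N.\tag{8}$$

Suppose that $\Sigma(W)$ is not almost surely zero. Its mean is zero, so for some $\varepsilon>0$ the set $\Gamma$ contains points with $\Sigma<-\varepsilon$ and points with $\Sigma>\varepsilon$. We will derive a contradiction.

*Step 2: Typical levels.* A regular $z\in J_i$ with $s_i(z)=r$ is a *rising* point of level $r$ if $s_i'(z)>0$, and a *falling* point if $s_i'(z)<0$. Let $Z_i(r)$ be the set of rising and falling points of level $r$ in $J_i$.

The regular points form a countable union of Borel sets on which $s_i$ is Lipschitz. The area formula [12, 3.2.5] therefore gives, for Borel $\psi\ge0$,

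$$\int\psi(z)|s_i'(z)|\,\mathrm dz=\int\sum_{z\text{ regular},\ s_i(z)=r}\psi(z)\,\mathrm dr.\tag{9}$$

There is a Borel null set $\mathcal E$ such that every level $r\notin\mathcal E$ has the following properties.

(a) Each $Z_i(r)$ is finite and contains every regular solution of $s_i(z)=r$.

(b) If $p<q$ and $s_i(p)<r<s_i(q)$, then $(p,q)$ contains a rising point of level $r$.

(c) Every $w\in\Gamma$ with $\Sigma(w)=r$ has exactly one rising coordinate.

Property (a) follows from (9), with $\psi=1$ and with $\psi$ the indicator of $\{s_i'=0\}$.

For (b), right continuity lets us take $p$ rational. The running maximum $\bar s(z)=\sup_{[p,z]}s_i$ is 1-Lipschitz, because $s_i(z)-z$ is nonincreasing. It therefore maps the nonregular points to a null set, which we put in $\mathcal E$ for every $i$ and every rational $p$. The first $u$ with $\bar s(u)=r$ lies in $(p,q)$ and is then regular. Continuity of $s_i$ at $u$ gives $s_i(u)=r$. Since $s_i<r$ on $[p,u)$, we have $s_i'(u)\ge0$, and (a) makes this strict.

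For (c), taking $\xi$ in (8) to be the difference of two coordinate vectors shows that at most one coordinate rises. Now suppose $w\in\Gamma$ has $s_i'(w_i)<0$ for every $i$, and let $w'\in\Gamma$ be sufficiently close to $w$. By (8), each $w_i'-w_i$ has the sign of $\Sigma(w)-\Sigma(w')$, and is zero if that difference is zero. Summing over $i$ forces $w'=w$. Such points $w$ are thus isolated in $\Gamma$, so there are countably many, and we put their levels in $\mathcal E$.

Property (b) has two consequences for $r\notin\mathcal E$. First, there is a rising point between any two falling points of $Z_i(r)$. Second, if $|r|<\varepsilon$, then some $Z_i(r)$ contains a rising point. To see this, choose $w,w'\in\Gamma$ with $\Sigma(w)<r<\Sigma(w')$, and apply (b) to a coordinate with $w_i<w_i'$.

*Step 3: Conditioning on a level.* Give $z\in Z_i(r)$ the mass
$$\mu_i(z)=\frac1{h_i(z)\,|s_i'(z)|}.$$
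We have $\Sigma(W)=s_i(W_i)$ almost surely. So for Borel sets $K\subseteq J_i$ and $\Lambda\subseteq\mathbb R\setminus\mathcal E$, formula (9) gives
$$\mathrm P\{W_i\in K,\ \Sigma(W)\in\Lambda\}=\int_\Lambda\ \sum_{z\in Z_i(r)\cap K}\mu_i(z)\,\mathrm dr.$$
Thus, outside $\mathcal E$, the distribution of $\Sigma(W)$ has a density $M(r)$. For every $i$, this density equals $\sum_{z\in Z_i(r)}\mu_i(z)$ almost everywhere, and the conditional distribution of $W_i$ given $\Sigma(W)=r$ is $\mu_i/M(r)$. By Step 2, $M>0$ almost everywhere on $(0,\varepsilon)$.

Multiply the conditional distribution of $W$ by $M(r)$. For almost every $r\in(0,\varepsilon)$, this gives weights $\pi\ge0$ on the finite set $\Gamma_r=\{w\in\Gamma:\Sigma(w)=r\}$ with

$$\sum_{w\in\Gamma_r:\ w_i=z}\pi(w)=\mu_i(z)\le M(r)\quad\text{for all }i\text{ and }z\in Z_i(r).\tag{10}$$

Since $M$ is integrable near zero and $1/r$ is not, we can fix such an $r\notin\mathcal E$ with

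$$L\,r\,M(r)<1.\tag{11}$$

*Step 4: Counting.* Let $Z$ be the disjoint union of the sets $Z_i(r)$. Suppose it has $\nu_+\ge1$ rising points and $\nu_-$ falling points. By Step 2, $\nu_-\le\nu_++N$.

Each $w\in\Gamma_r$ has an incidence vector in $\mathbb R^Z$. By Carathéodory's theorem for cones, we may choose the nonnegative solution $\pi$ of (10) so that the incidence vectors of its support are linearly independent. We claim that some rising point then belongs to exactly one tuple of the support.

Every rising point belongs to at least one such tuple, by (10). Suppose each belongs to at least two. Then the support has at least $2\nu_+$ tuples, by (c). Two tuples with the same rising point differ in another coordinate, so some $Z_j(r)$ contains two falling points, and hence also a rising one. It follows that the functions
$$z\mapsto c_i+\beta z+\gamma\,\mathrm I_{\{z\text{ rising}\}}\qquad(z\in Z_i(r))$$
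form a subspace of $\mathbb R^Z$ of dimension $N+2$.

The sum of such a function over the coordinates of any $w\in\Gamma_r$ is $\sum_ic_i+\beta r+\gamma$. A subspace of dimension $N+1$ is therefore orthogonal to all the incidence vectors. The support then has at most
$$\nu_++\nu_--(N+1)\le2\nu_+-1$$
tuples. This contradiction proves the claim.

*Step 5: Conclusion.* Let $w$ be the tuple given by the claim, and let $w_i$ be its rising coordinate. By (10),
$$\mu_i(w_i)=\pi(w)\le\mu_j(w_j)\quad\text{for every }j.$$
Put $\tau_j=1/|s_j'(w_j)|=\mu_j(w_j)h_j(w_j)$ and $\theta=\sum_{j\ne i}\tau_j$. In (8), take $\xi_i=1+\theta$ and $\xi_j=-\tau_j$ for $j\ne i$. This gives $(1+\theta)^2/\tau_i-\theta\le1$, that is, $\tau_i\ge1+\theta$. Using (6) and (10),
$$1\le\tau_i-\theta\le\mu_i(w_i)\Big(h_i(w_i)-\sum_{j\ne i}h_j(w_j)\Big)\le M(r)\,L\,r,$$
which contradicts (11). ∎

We now apply this to random walks. Symmetric log-concave densities are closed under convolution. If $g$ is such a density and $G$ is its cdf, let $I=g\circ G^{-1}$ on $(0,1)$. This is the isoperimetric function studied by Bobkov [5]. It is positive and satisfies $I(1-w)=I(w)$. It is also concave, since its derivative is $(\log g)'\circ G^{-1}$. Consequently

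$$I(qw)\ge qI(w)\quad\text{for }0<q\le1,\tag{12}$$

and so $I$ is subadditive. Whenever $w_1,\dots,w_N\in(0,1)$ sum to one, we obtain

$$I(w_i)=I\Big(\sum_{j\ne i}w_j\Big)\le\sum_{j\ne i}I(w_j).\tag{13}$$

**Theorem 4** *Let $A$ be as in Theorem 1(i). Let $S$ be independent of $A$, and suppose that $S$ is zero or has a symmetric log-concave density. For every $x\in\mathbb R^N$ there is a coupling $\mathbf A$ of $A$ with $\mathrm E\,v_S(x+\mathbf A)=v_{A+S}(x)$. In particular, for every $n\ge1$ and $x$ there is a coupling with*

$$\mathrm E\,V_{A,n-1}(x+\mathbf A)=V_{A,n}(x).\tag{14}$$

**Proof.** The supremum of $\mathrm E\,v_S(x+\mathbf A)$ over couplings is attained, by weak compactness and uniform integrability. By (4), it is at most $v_{A+S}(x)$.

If $A,S$ are replaced by $A',S'$, both quantities change by at most $N(\mathrm E|A-A'|+\mathrm E|S-S'|)$. For the supremum, this is seen by passing each coordinate of a coupling through the conditional distribution of $A'$ given $A$. By adding a small normal variable, we may thus assume that $S$ has an everywhere positive density. By the central limit theorem, we may assume that $A$ is a finite sum of independent mean zero uniforms.

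First let $A=\ell B$ with $\ell>0$. Choose $k$ with $\sum_i\mathrm P\{x_i+A+S>k\}=1$, and let $G$ and $I$ be the functions associated with $S$. The variable
$$G(x_i-k+A)=\mathrm P\{x_i+A+S>k\mid A\}$$
has density $1/(\ell I(w))$ on a compact subinterval of $(0,1)$, where $I$ is Lipschitz. The $N$ means sum to one, and (13) is the hypothesis of Theorem 3. Applying that theorem and inverting $G$, we get a coupling with
$$\sum_iG(x_i-k+A_i)=1\quad\text{almost surely.}$$
By (3), the same $k$ is optimal for $v_{A+S}(x)$ and, almost surely, for $v_S(x+\mathbf A)$. Taking expectations in (2) gives the required equality.

Now let $A=A'+A''$, with independent summands for which the result is known. Draw $\mathbf A'$ from an optimal coupling for the pair $(A',A''+S)$ at $x$. Round $x+\mathbf A'$ to a grid of mesh $\eta$, and draw $\mathbf A''$ from an optimal coupling for $(A'',S)$ at that grid point. Each $A_i''$ is independent of $\mathbf A'$, so $\mathbf A'+\mathbf A''$ is a coupling of $A$. By the Lipschitz property, it achieves at least $v_{A+S}(x)-2\eta$. Let $\eta\to0$, and use induction on the number of summands. ∎

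## 5 Performance Considerations

We next turn couplings into advice and prove Theorem 1. Let $\mathcal C^*$ be the class of uniform distributions on nonempty subsets of $\{1,\dots,m\}$, which Chung uses for prediction. For a positional game, let $X_j$ be a uniformly chosen one of the $j$ highest scores, minus their average.

**Lemma 1** *In a positional game, $\mathcal C^*$ is complete, and $X(e,Y)\preceq X_j$ when $Y$ is uniform on $j$ letters. If $A$ has a symmetric log-concave density and quantile function $Q$, then $A$ dominates the game with scores*

$$a_j=m\int_{(j-1)/m}^{j/m}Q(u)\,\mathrm du.\tag{15}$$

**Proof.** The distributions that order the letter probabilities in a given way form a simplex with vertices in $\mathcal C^*$. One ranking is best throughout this simplex. So $\mathrm Eg(Y)-\max_d\mathrm E\phi(d,Y)$ is linear there and is maximized at a vertex, which proves completeness.

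When $Y$ is uniform on $j$ letters, the best decision gives those letters the $j$ highest scores. Hence $X(e,Y)$ is stochastically no larger than $X_j$.

Now take the scores (15). Put $q=j/m$, and let $\zeta$ be uniform on $(0,1)$. Then $X_j$ is a conditional expectation of
$$A'=Q(1-q+q\zeta)-\mathrm E\,Q(1-q+q\zeta),$$
so $X_j\preceq A'$. The quantile function of $A$ minus that of $A'$ has derivative
$$\frac1{I(u)}-\frac q{I(1-q+qu)},$$
where $I$ is associated with $A$. This is nonnegative by symmetry and (12). A nondecreasing function with integral zero on $(0,1)$ has nonnegative integral over every $(1-\alpha,1)$. Thus $A'\preceq A$. ∎

**Lemma 2** *Consider a positional game, and let $\mathbf A$ be a coupling of a variable with continuous cdf $F$. There are random ranks $R_1,\dots,R_N$ such that, given $\mathbf A$, each $R_i-1$ is binomial with parameters $m-1$ and $F(A_i)$, and*
$$V_n^*(x)\ge \mathrm E\,V^*_{n-1}(x_1+a_{R_1},\dots,x_N+a_{R_N}).$$

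**Proof.** The opponent draws independent copies $\mathbf A^{(1)},\dots,\mathbf A^{(m)}$ of $\mathbf A$, one for each letter. Expert $i$ ranks the letters $y$ by the numbers $A_i^{(y)}$. The outcome $Y$ is uniform and independent of these draws, so every decision of ours has expected payoff zero.

Let $R_i$ be the rank that expert $i$ gives to $Y$, and identify $\mathbf A$ with $\mathbf A^{(Y)}$. Then $R_i-1$ counts the other copies whose $i$th coordinate is below $A_i$. Replacing the two suprema in (1) by expectations gives the inequality. ∎

**Proof of Theorem 1(i).** Use the scores (15). By Lemma 1, $A$ dominates the game. With $R_i$ as in Lemma 2, the number $\delta_m=\mathrm E|a_{R_i}-A_i|$ depends on neither $i$ nor the coupling.

As $m\to\infty$, we have $R_i/m\to F(A_i)$ in probability. Since $Q$ is continuous on $(0,1)$, it follows that $a_{R_i}\to A_i$ in probability. Also, $R_i$ is uniform on $\{1,\dots,m\}$, so $\mathrm Ea_{R_i}^2\le \mathrm EA^2$. Therefore $\delta_m\to0$.

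Apply Lemma 2 to the coupling in (14). Since $V_{A,n-1}$ is 1-Lipschitz in the maximum norm, induction on $n$ gives
$$V_n^*(x)\ge V_{A,n}(x)-nN\delta_m\quad\text{for all }x.$$
Letting $m\to\infty$ completes the proof. ∎

**Proof of Theorem 1(ii).** Suppose first that $A$ is asymmetric, with variance $\sigma^2$ and quantile function $Q$, and take $N=2$. Put $\bar A=\frac12(Q(\zeta)-Q(1-\zeta))$, with $\zeta$ uniform on $(0,1)$. Its variance is
$$\bar\sigma^2=\sigma^2-\tfrac14\mathrm E\big(Q(\zeta)+Q(1-\zeta)\big)^2<\sigma^2.$$
If $X_1,X_2\preceq A$, then for every $z\in\mathbb R^2$,
$$\begin{aligned}\mathrm E\max(z_1+X_1,z_2+X_2)&\le v_A(z)\\&\le\mathrm E\max\big(z_1+Q(\zeta),\,z_2+Q(1-\zeta)\big)\\&=\mathrm E\max(z_1+\bar A,\,z_2-\bar A).\end{aligned}$$
The first line is (4). The second follows by selecting the first entry when $\zeta>1-\alpha_1$, for the optimal $\alpha$ in (2). The third subtracts a mean zero variable from both entries.

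Let $\bar S_n$ be a sum of $n$ independent copies of $\bar A$. By (5) and induction, every game dominated by $A$ satisfies
$$V_n^*(x)\le\mathrm E\max(x_1+\bar S_n,x_2-\bar S_n).$$
The central limit theorem now gives
$$V_T^*(0)\le \mathrm E|\bar S_T|\sim\bar\sigma\sqrt{2T/\pi},\qquad V_{A,T}(0)\ge2\,\mathrm U[\tfrac12;S_T]\sim\sigma\sqrt{2T/\pi}.$$
So $A$ is not sharp.

For the two-point case, scale so that $A=\pm\frac12$, and take $N=3$ and $T=4$. Formula (2) gives $V_{A,4}(0)=\frac98$. At a point of $\{\pm\frac12\}^3$ with $j=0,1,2,3$ positive coordinates, it gives $V_{A,3}=\frac38,\frac78,\frac{10}8,\frac{11}8$ respectively. Each of these is at most $(4+3j)/8$.

If $X_i\preceq A$, then $X_i\le\frac12$ almost surely and $\mathrm E\max(X_i,-\frac12)\le0$. Raise each $X_i$ to at least $-\frac12$, and round it randomly to $\pm\frac12$, preserving its conditional mean. This cannot decrease $\mathrm E\,V_{A,3}(X)$, and afterwards $\mathrm Ej\le\frac32$. By (5), every dominated game has $V_4^*(0)\le\frac{17}{16}<\frac98$. ∎

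We do not know whether every symmetric log-concave distribution is sharp. The proof of Theorem 4 uses the fact that a uniform density contributes the same constant factor to every $h_i$.

## 6 Example: Sequential Ranking

For ranking, the sampling error $\delta_m$ can be removed, because a rank is an unbiased estimate of a uniform score.

**Proof of Theorem 2(ii).** Take $A=(m-1)B$ and $a_j=j-\frac{m+1}2$ in Lemma 2. Then

$$\mathrm E[a_{R_i}\mid\mathbf A]=1+(m-1)F(A_i)-\tfrac{m+1}2=A_i.\tag{16}$$

Assume inductively that $V_{n-1}^*\ge V_{A,n-1}$, and use the coupling in (14). Lemma 2, convexity and (16) give
$$V_n^*(x)\ge\mathrm E\,V_{A,n-1}\big(x+(a_{R_i})_i\big)\ge\mathrm E\,V_{A,n-1}(x+\mathbf A)=V_{A,n}(x).$$

For the upper bounds, note that $X_j$ has the distribution of $A_j^*$, which is a conditional expectation of $jB$. Equation (16) also shows that $(m-1)B\preceq A_m^*$. Thus, for $j<m$,
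$$A_j^*\preceq jB\preceq(m-1)B\preceq A_m^*\preceq mB.$$
By Lemma 1, $A_m^*$ dominates the game, and both upper bounds follow. The final assertion follows from $V_{\ell B,T}(0)=\ell\,V_{B,T}(0)$. ∎

When $Y$ is uniform on all $m$ letters, $X(e,Y)$ has the distribution of $A_m^*$. So $A_m^*$ is Chung's minimal dilation for $\mathcal C^*$, and his algorithm for this game has worst case net loss within a factor $m/(m-1)$ of the best possible.

**Proof of Theorem 2(i).** Assume inductively that $V^*_{n-1}=V_{B,n-1}$. Since $\mathrm U[\alpha;B]=\alpha(1-\alpha)/2$, the integral constraints defining $\mathcal D$ say that $d(Y)\preceq B$ for $Y$ uniform on $[0,1]$.

For the lower bound, write the coupling of $B$ in (14) as $e(Y)$, where $e:[0,1]\to[-\frac12,\frac12]^N$ is Borel and $Y$ is uniform. Each $e_i$ lies in $\mathcal D$, and every $d\in\mathcal D$ has $\mathrm E\,d(Y)\le0$. Hence $V_n^*(x)\ge V_{B,n}(x)$.

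For the upper bound, let $e$ be any advice, and put
$$\tilde d(y)=V_{B,n-1}(x+e(y))-V_{B,n}(x).$$
Let $Y$ be uniform on a set $K$ of measure $q>0$. The constraints on $e_i$ give $\mathrm U[\alpha;e_i(Y)]\le\alpha(1-\alpha q)/2$. Hence $e_i(Y)-\frac{1-q}2\preceq qB\preceq B$, and (4) gives $\mathrm E\,\tilde d(Y)\le\frac{1-q}2$. This is the integral constraint for $\tilde d$ on $K$. Applying (4) to the constants $e_i(y)-\frac12\le0$ also shows that $\tilde d\le\frac12$ everywhere. We play

$$d(y)=\max\big(-\tfrac12,\ V_{B,n-1}(x+e(y))-V_{B,n}(x)\big).\tag{17}$$

The map $t\mapsto\max(-\frac12,t)$ is nondecreasing and convex, and it leaves $B$ unchanged, so $d\in\mathcal D$. For every $y$ we have $V_{B,n-1}(x+e(y))-d(y)\le V_{B,n}(x)$, as required. ∎

Formula (17) is therefore an optimal strategy from every position. The value is also explicit. Let $z\in(0,T)$ be the $1/N$ quantile of a sum of $T$ independent uniforms on $[0,1]$, so that
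$$\frac1{T!}\sum_{0\le j\le z}(-1)^j\binom Tj(z-j)^T=\frac1N.$$
Taking $k=T/2-z$ in (2) gives the following result.

**Corollary 1** *For all $N\ge2$ and $T\ge1$, the value of ranking a continuum is*
$$v(N,T)=\frac T2-z+\frac N{(T+1)!}\sum_{0\le j\le z}(-1)^j\binom Tj(z-j)^{T+1}.$$
*The value of $m$-ary ranking lies between $(m-1)\,v(N,T)$ and $m\,v(N,T)$.*

Equivalently, $v(N,T)$ is the mean of the top $1/N$ of the distribution of a sum of $T$ independent copies of $B$. Since Theorem 2(ii) is uniform in $T$, it also shows that the limiting constant in Chung's Theorem 5 cannot be reduced for any fixed $N$ in a bound valid for all games.
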